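# Adaptive Sampling Is Optimal for Every Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling maximizes a submodular function in parallel by drawing random sets, measuring the contribution of each element to them, and choosing the next distributions accordingly. We prove that for any fixed number of rounds and any cardinality constraint $k=\Omega(n)$, no other use of the rounds is better. We give one adaptive sampling algorithm that draws a constant number of random sets and makes $\mathcal O(n)$ queries. On every non-negative submodular function $f$, its approximation ratio is, up to $\epsilon$, at least what any algorithm with the same rounds and subexponentially many queries can guarantee on slightly perturbed large-market copies of $f$. As a consequence, for every $r$, adaptive sampling comes arbitrarily close to the optimal $r$-round ratio for unconstrained maximization, for monotone maximization, and under every bound on curvature. The proof turns an arbitrary run of the algorithm into a matching lower bound.

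## 1. Introduction

Summarization, recommendation and facility placement are commonly modeled as the maximization of a submodular function over sets of at most $k$ out of $n$ elements. For monotone functions, the greedy algorithm obtains a $1-1/e$ approximation (Nemhauser et al., 1978), but it needs $k$ sequential steps. On large data sets, an important cost is therefore *adaptivity*, the number of rounds in which batches of function evaluations are made.

Balkanski & Singer (2018a) introduced *adaptive sampling* and used it to obtain a constant approximation in $\mathcal O(\log n)$ rounds. In a second paper (Balkanski & Singer, 2018b), they observed that it comes close to greedy on real data after a handful of rounds, even with ten samples per round. They asked for a characterization of the settings in which it does well, and analyzed two of them, bounded *curvature* and *homogeneity*.

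Later work reached $1-1/e-\epsilon$ in logarithmically many rounds (see Section 6). Much less is known about the best use of a given budget of, say, three rounds. Algorithms and lower bounds are designed separately for each class of functions, and they typically meet only asymptotically in the number of rounds. Moreover, sampling uses little of the freedom that the model offers. In a single round, an algorithm could inspect all pairs or triples of elements, or any other polynomial family of sets.

*Can any algorithm make better use of $r$ rounds than adaptive sampling?*

We show that the answer is no whenever $r$ is fixed and $k\ge\beta n$ for a constant $\beta>0$. The case $\beta=1$ is unconstrained maximization. For every $\epsilon>0$ we obtain:

- **Optimality on every instance (Theorem 1).** A single algorithm samples for $r$ rounds, makes $\mathcal O(n)$ queries, and then selects the best of a constant number of candidates. Suppose that its ratio on $f$ is $\rho$. Then no algorithm with $r$ rounds, a final selection and subexponentially many queries achieves $\rho+\epsilon$ on all perturbed copies of $f$, even if it was designed for $f$.
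- **Optimal $r$-round algorithms (Theorem 2, Corollary 1).** For general submodular functions, for monotone ones, and for monotone ones of curvature at most $\kappa$, the final selection can be removed. Exactly $r$ rounds of sampling then come within $\epsilon$ of every $r$-adaptive algorithm that makes $2^{o(n)}$ queries. For $r=1$, this gives an optimal non-adaptive algorithm with linearly many queries.
- **Homogeneity (Corollary 2).** The algorithm with selection is also optimal under any positive bounds on curvature and homogeneity. We observe that the optimal ratio need not tend to 1 as homogeneity improves, contrary to Theorem 3 of Balkanski & Singer (2018b).

These results identify an optimal algorithm without giving its ratio in closed form. The hidden constants grow as a tower of height $\mathcal O(r)$, and we do not treat $k=o(n)$. When $k$ is unrestricted, constantly many rounds are already known to give no more than the one-round ratio $1-\kappa$ for monotone functions of curvature $\kappa$ (Balkanski & Singer, 2018b).

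The algorithm groups elements whose contributions to its samples are similar, and refines the groups in every round. The main difficulty is that similar elements are still distinguishable, since an exact oracle exposes any difference between them, however small. We show that all these differences can be erased, for all rounds simultaneously, by a small perturbation that preserves submodularity. On the perturbed function, $\ell$ rounds of arbitrary queries reveal only the groups found by $\ell$ rounds of sampling.

**Paper organization.** Section 2 gives definitions. Section 3 presents the algorithm, and Section 4 converts its runs into lower bounds. Section 5 combines the two. Section 6 discusses related work.

## 2. Preliminaries

Throughout, $f:2^N\to\mathbb R_+$ is *submodular*: the marginal contributions $f_S(i)=f(S\cup\{i\})-f(S)$ satisfy $f_S(i)\ge f_{S'}(i)$ for $S\subseteq S'$ and $i\notin S'$. We assume neither monotonicity nor $f(\emptyset)=0$. An *instance* is a pair $(f,k)$ with $k\le n=|N|$ and $\texttt{OPT}=\max_{|S|\le k}f(S)>0$. Let $V=\max_S f(S)$. If $k\ge\beta n$, subadditivity gives $V\le 2\,\texttt{OPT}/\beta$.

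A monotone function has *curvature* at most $\kappa$ if $f_S(i)\ge(1-\kappa)f_\emptyset(i)$ whenever $i\notin S$. It is *$\mu$-homogeneous* if $f_\emptyset(i)\le(1+\mu)\texttt{OPT}/k$ for all $i$.

An algorithm is *$r$-adaptive* if, on every run, its queries form $r$ batches, each determined by its random bits and the answers to earlier batches. It may return a set that it never queried. An *$r$-adaptive algorithm with selection* has one more batch, and must return a set that it has queried. Every $r$-adaptive algorithm becomes one with selection by querying its output. The *ratio* of an algorithm on an instance is $\mathbb E[f(S)]/\texttt{OPT}$, where $S$ is its feasible output.

For $x\in[0,1]^N$, we write $R\sim x$ for the set that contains each $i$ independently with probability $x_i$. The *multilinear extension* is $F(x)=\mathbb E_{R\sim x}f(R)$. We use two standard facts.

- **(F1)** Each $\partial_iF$ is non-increasing in every coordinate, so $F$ is concave along non-negative directions. As $f\ge0$, for $p,q\in[0,1]$ this gives $F(px)\ge pF(x)$ and $F(p\mathbf 1_S+q\mathbf 1_{N\setminus S})\ge p(1-q)f(S)$ (Feige et al., 2011).
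- **(F2)** If $\|x\|_1\le k$, randomized pipage rounding produces, in polynomial time and without queries, a set $S$ with $|S|\le k$ and $\mathbb E f(S)\ge F(x)$ (Calinescu et al., 2011; Vondrák, 2013).

No algorithm can compete on $f$ itself with one that has the optimum of $f$ built in. Relabeling the elements does not help, since low-order digits of the values can identify them. We therefore test competitors on large-market versions of $f$ that are slightly perturbed.

**Definition 1.** *Replace each $i\in N$ by $Mm_i$ pieces, where $M$ and the $m_i$ are positive integers and $W=\sum_im_i\le n+\epsilon k$. Let $k'=M(k+W-n)$. For a set $S$ of pieces, let $z_i(S)$ be the fraction of the pieces of $i$ that lie in $S$. An instance $(g,k')$ on the pieces, under any naming of them, is an* $\epsilon$-copy *of $(f,k)$ if:*

1. *for some $\nu\in[0,\epsilon]$ and all $S$, $\ |g(S)-F(\nu\mathbf 1+(1-2\nu)z(S))|\le\epsilon\,\texttt{OPT}$;*
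2. *if $f$ is monotone, has curvature at most $\kappa$ and is $\mu$-homogeneous, then $g$ is monotone, has curvature at most $\max(\kappa,\epsilon)$ and is $(\mu+\epsilon(1+\mu))$-homogeneous.*

Thus a set of pieces is worth about as much as the corresponding random set of original elements, with each membership flipped with probability $\nu$. Note that $k'/(MW)\ge k/n$, so copies inherit the condition $k\ge\beta n$.

## 3. The Algorithm

Fix $r\ge1$ and $\epsilon,\beta\in(0,1]$. Choose $\eta\le\epsilon\beta/1000$ with $1/\eta$ an even integer, and let $\delta_0=\eta^3/100$ and $\theta_0=1$. For $\ell=1,\dots,r+1$, choose $\delta_\ell$ so that $\delta_{\ell-1}/\delta_\ell$ is an integer, at least 10, and large enough in terms of the earlier parameters for Lemma 4. Then put
$$t_\ell=(3/\delta_\ell)^{\delta_\ell^{-1/\theta_{\ell-1}}},\qquad \theta_\ell=\theta_{\ell-1}\delta_\ell/t_\ell .$$
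Let $\Gamma_\ell$ be the set of multiples of $\delta_\ell$ in $[\eta,1-\eta]$. The number of samples $T$ is chosen last. All these constants depend only on $r,\epsilon,\beta$.

**Description of the algorithm.** The algorithm of Balkanski & Singer classifies elements as selected, discarded or undecided. Ours keeps a constant number of *cells* and samples each at its own rate. After the first round, each element receives an integer weight $m_i$. We write $m(c)=\sum_{i\in c}m_i$ and $W=m(N)$. All means over elements are weighted by $m$.

Before round $\ell$, the algorithm has a set $N_{\ell-1}$ of surviving elements and a partition $P_{\ell-1}$ of it into cells. A *plan* for round $\ell$ is a map $y:P_{\ell-1}\to\Gamma_\ell$. It defines sampling probabilities $x(y)$:

- a surviving element gets the value of its cell;
- an element that was dropped earlier from a cell $c$ gets the mean of $x(y)$ over $c\cap N_{\ell-1}$, rounded down to $\Gamma_\ell$.

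A plan for round 1 is just a number. A plan for round $r+1$ is *admissible* if $\|x(y)\|_1\le k+6\eta n$. The constant plan $\eta$ is always admissible.

> **Algorithm 1** ADAPTIVE-SAMPLING with cells
>
> Initialize $N_0\leftarrow N$ and $P_0\leftarrow\{N\}$.
>
> **for** $\ell=1,\dots,r$ **do**
>
> 1. For every plan $y$ in parallel, draw $T$ sets $R\sim x(y)$. For each $i\in N$, let $\hat g_i(y)$ be the average of $f(R\cup\{i\})-f(R\setminus\{i\})$.
> 2. If $\ell=1$, let $U$ be the average of $f(R)$ for the plan $1/2$, and return $\emptyset$ if $U=0$. Rescale $f$ and the estimates so that $U=\eta^2n/50$. Set $m_i\leftarrow1+\lfloor\max(|\hat g_i(\eta)|,|\hat g_i(1-\eta)|)\rfloor$.
> 3. The *type* of $i$ is the function $y\mapsto\hat g_i(y)/m_i$, clipped to $[-1,1]$ and rounded down to a multiple of $\delta_\ell$.
> 4. Split each $c\in P_{\ell-1}$ by type, and drop the parts of weight less than $\delta_\ell m(c)/t_\ell$. The remaining parts form $P_\ell$, and their union is $N_\ell$.
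>
> For each admissible plan $y$, round $\frac{k}{k+6\eta n}x(y)$ to a set $S_y$ by (F2).
>
> **return** the set $S_y$ of largest value.

By induction, every cell of $P_\ell$ has weight at least $\theta_\ell W$, so there are at most $1/\theta_\ell$ cells. Round $\ell$ therefore has at most $\delta_\ell^{-1/\theta_{\ell-1}}$ plans and at most $t_\ell$ types, and it drops at most a $\delta_\ell$ fraction of the weight of each cell. The algorithm draws $\mathcal O(1)$ sets, makes $\mathcal O(n)$ queries, and runs in polynomial time.

### 3.1. A constant number of samples

Individual contributions can be far too variable to estimate from a few samples. Their total error is nevertheless small.

**Lemma 1.** *Let $x\in[\eta,1-\eta]^N$, $R\sim x$, and $X_i(R)=f(R\cup\{i\})-f(R\setminus\{i\})$. Then*
$$\sum_i\sqrt{\mathbb E\,X_i(R)^2}\le 4V/\eta .$$

*Proof.* Let $R',R''\sim(\eta/2)\mathbf 1$ be independent, and couple them with $R$ so that $R'\cup R''\subseteq R$. By submodularity, the positive parts satisfy $X_i^+(R)^2\le X_i^+(R')X_i^+(R'')$. Hence $\sqrt{\mathbb E X_i^+(R)^2}\le\mathbb E X_i^+(R')$. Since $X_i(R')$ is independent of the event $i\in R'$,
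$$\frac\eta2\sum_i\mathbb E X_i^+(R')=\mathbb E\sum_{i\in R'}X_i^+(R')\le V .$$
The inequality holds because, for $Q=\{i\in R':X_i(R')>0\}$, submodularity gives $\sum_{i\in Q}X_i(R')\le f(R')-f(R'\setminus Q)$. The same argument applied to $S\mapsto f(N\setminus S)$ bounds the negative parts. □

### 3.2. Accurate records

A *record* consists of data of the form produced by the algorithm:

- positive integer weights $m_i$;
- nested partitions $P_0=\{N\},P_1,\dots,P_r$ of sets $N_0\supseteq\dots\supseteq N_r$;
- for each $c\in P_\ell$ with $\ell\ge1$, a type $\tau_c$ mapping the plans of round $\ell$ to $[-1,1]$;
- for each plan $y$ of a round $\ell\le r+1$, a vector $x(y)\in[\eta,1-\eta]^N$.

Of $x(y)$ we require only that it agree with $y$ on $N_{\ell-1}$ and be within $\delta_\ell$ of the prescribed mean on dropped elements. The *value* of a record is the largest $F(x(y))$ over admissible plans.

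Let $w_i$ be the maximum of $|\partial_iF|$ on $[\eta,1-\eta]^N$. By (F1), it is attained at $\eta\mathbf 1$ or $(1-\eta)\mathbf 1$.

**Definition 2.** *A record is* accurate *if the following hold for some rescaling of $f$ and some set $N^*=N_{r+1}\subseteq N_r$. For $c\in P_{\ell-1}$, write $Z_c=c\setminus N_\ell$ and $c^*=c\cap N^*$.*

- **(A1)** $W\le(1+\eta)n$, $\ \delta_0W\le\eta V$, and $w_i\le2m_i$ for $i\in N^*$.
- **(A2)** For $1\le\ell\le r+1$ and $c\in P_{\ell-1}$, we have $m(c)\ge\theta_{\ell-1}W$, $\ m(Z_c)\le\delta_\ell m(c)$, and $w(Z_c)\le2\delta_\ell m(c)$.
- **(A3)** For $1\le\ell\le r$, $c\in P_\ell$, $i\in c^*$ and every plan $y$ of round $\ell$, $\ |\partial_iF(x(y))/m_i-\tau_c(y)|\le2\delta_\ell$.

**Lemma 2.** *Let $k\ge\beta n$. With probability at least $1-\eta$, Algorithm 1 produces an accurate record. For any record and any admissible $y$, $\ \mathbb E f(S_y)\ge(1-6\eta/\beta)F(x(y))$.*

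*Proof.* The second claim follows from (F1) and (F2).

Let $e_i$ be the largest error among the estimates $\hat g_i(y)$ of $\partial_iF(x(y))$. By Lemma 1, each estimated gradient has expected $\ell_1$ error at most $4V/(\eta\sqrt T)$, conditionally on earlier rounds. The number of plans is bounded independently of $T$. Also, $F(\frac12\mathbf 1)\ge V/4$ by (F1). For large $T$, the inequalities of Markov and Chebyshev therefore give, with probability at least $1-\eta$,
$$V/5\le U\le V\qquad\text{and}\qquad\sum_ie_i\le\delta_{r+1}^2\theta_rV .$$
Assume this event. After rescaling, $\eta^2n/50\le V\le\eta^2n/10$. Let $N^*=\{i\in N_r:e_i\le\delta_{r+1}m_i\}$.

Lemma 1 gives $w(N)\le8V/\eta$, so $W-n\le w(N)+\sum_ie_i\le\eta n$. Hence $\delta_0W\le2\delta_0n\le\eta V$. Every element satisfies $w_i\le m_i+e_i$, and (A1) follows.

The bounds on $m(c)$, and on $m(Z_c)$ for $\ell\le r$, hold by construction. For $\ell=r+1$, use $m(N_r\setminus N^*)\le\sum_ie_i/\delta_{r+1}\le\delta_{r+1}\theta_rW$. In all cases, $w(Z_c)\le m(Z_c)+\sum_ie_i\le2\delta_\ell m(c)$. This proves (A2).

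Finally, $|\partial_iF(x(y))|\le m_i+e_i$, so an estimate clipped to $[-m_i,m_i]$ still has error at most $e_i$. Rounding adds at most $\delta_\ell m_i$, which proves (A3). □

## 4. Lower Bound

We show that the value of an accurate record bounds what any algorithm can achieve on suitable copies. Fix such a record, with $f$ rescaled accordingly. By (A2) and the decay of the $\delta_\ell$,
$$m(c^*)\ge m(c)/2,\qquad m(N\setminus N^*)\le\delta_0W,\qquad w(N\setminus N^*)\le\delta_0W. \tag{1}$$

We work in $\mathbb R^{N^*}$ with the inner product $\langle u,v\rangle=\sum_im_iu_iv_i$. Gradients refer to this inner product, so that $(\nabla H)_i=\partial_iH/m_i$. Let $\Delta_\ell$ be the space of vectors that are constant on $c^*$ for every $c\in P_\ell$, so $\Delta_0\subseteq\dots\subseteq\Delta_r$. The orthogonal projection $\Pi_\ell$ onto $\Delta_\ell$ replaces coordinates by cell means. Put $\Pi_{r+1}=I$. These projections map the box $K=[2\eta,1-2\eta]^{N^*}$ into itself.

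Our goal is a function that, near $\Delta_{\ell-1}$, depends only on $\Pi_\ell x$. An algorithm that knows only $P_{\ell-1}$ will be confined to queries near $\Delta_{\ell-1}$, and will thus learn only $P_\ell$.

### 4.1. Smoothing

Define $A:\mathbb R^{N^*}\to\mathbb R^N$ by letting $(Ax)_i=x_i$ for $i\in N^*$, and letting $(Ax)_i$ be the mean of $x$ over $c^*$ for $i\in Z_c$. The matrix $A$ is non-negative, with row sums 1. Viewing a plan $y$ of round $\ell$ as a vector in $\Delta_{\ell-1}$, we have
$$\|x(y)-Ay\|_\infty\le3\delta_\ell. \tag{2}$$
Indeed, the two vectors agree on $N_{\ell-1}$. For an element dropped earlier from $c$, they differ by at most $\delta_\ell$ plus the difference between the means over $c\cap N_{\ell-1}$ and over $c^*$. By (A2), the second set omits at most a $2\delta_\ell$ fraction of the weight of the first.

Fix a smooth probability density $\psi$ supported in $[-1,1]$. Let $\xi_1,\dots,\xi_r$ be independent random vectors, where $\xi_\ell\in\Delta_{\ell-1}$ takes on each cell an independent sample from $\psi$, multiplied by $\delta_{\ell-1}$. Define
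$$G(x)=\mathbb E\,F\big(A(x+\xi_1+\dots+\xi_r)\big).$$
This is a polynomial. On $K$ it is non-negative, and all its second partial derivatives are non-positive.

**Lemma 3.** *Let $1\le\ell\le r$, $c\in P_\ell$ and $i,i'\in c^*$. Regard $(\nabla G)_i-(\nabla G)_{i'}$ on $K\cap\Delta_{\ell-1}$ as a function of the $d=|P_{\ell-1}|$ cell values. This function and its partial derivatives of order at most two are bounded by $C_\ell\delta_\ell$ in absolute value, where $C_\ell$ depends only on $\delta_{\ell-1}$ and $\theta_{\ell-1}$.*

*Proof.* Write $\delta=\delta_\ell$. By the chain rule,
$$(\nabla(F\circ A))_i=\frac{\partial_iF}{m_i}+\sum_{b\ni i}\frac1{m(b^*)}\sum_{a\in Z_b}\partial_aF,$$
where $b$ ranges over the cells containing $i$, one in each of $P_0,\dots,P_r$. The terms from $P_0,\dots,P_\ell$ are the same for $i$ and $i'$. By (A2) and (1), the term from $P_j$ is at most $4\delta_{j+1}$ in absolute value. The remaining terms therefore contribute at most $\delta$ to the difference between $i$ and $i'$.

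Condition on $\zeta=\sum_{j>\ell}\xi_j$, which satisfies $\|\zeta\|_\infty\le2\delta$. For $y$ in $J=[3\eta/2,1-3\eta/2]^d\subseteq\Delta_{\ell-1}$, let $v(y)$ be the difference between coordinates $i$ and $i'$ of $\nabla(F\circ A)(y+\zeta)$. Define two plans
$$y^-=\delta\lfloor y/\delta\rfloor-5\delta\mathbf 1,\qquad y^+=y^-+11\delta\mathbf 1 .$$
By (2), $x(y^-)\le A(y+\zeta)\le x(y^+)$. By (F1) and (A3), both $\partial_iF/m_i$ and $\partial_{i'}F/m_{i'}$ at $A(y+\zeta)$ lie in $[\tau_c(y^+)-2\delta,\ \tau_c(y^-)+2\delta]$. Thus
$$|v(y)|\le\tau_c(y^-)-\tau_c(y^+)+5\delta .$$
The function $y\mapsto\tau_c(y^+)$ is a translate of $y\mapsto\tau_c(y^-)$ by $11\delta\mathbf 1$, and $|\tau_c|\le1$. The symmetric difference of $J$ and its translate has volume at most $22d\delta$. Hence $\int_J|v|\le(22d+5)\delta$.

Averaging over $\xi_\ell$ convolves $v$ with a smooth density. The derivatives of this density of order at most two are bounded in terms of $\delta_{\ell-1}$ and $d\le1/\theta_{\ell-1}$. The shifts $\xi_j$ with $j<\ell$ lie in $\Delta_{\ell-1}$ and only translate the argument, and all points in the convolution remain in $J$. Placing the derivatives on the density and averaging over the other shifts proves the claim. □

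### 4.2. Flattening

Call $H$ *flat* if $\nabla H(x)\in\Delta_\ell$ for all $x\in K\cap\Delta_{\ell-1}$ and all $1\le\ell\le r$. Lemma 3 says that $G$ is nearly flat. We now make it exactly flat. It is essential that the cost at level $\ell$ depends on the number of cells in $P_{\ell-1}$ but not on that in $P_\ell$, which can be far larger than $1/\delta_\ell$.

**Lemma 4.** *There is a flat polynomial $H$ such that, on $K$, all second partial derivatives of $H$ are strictly negative, and*
$$0<H-G<3\delta_0W,\qquad |(\nabla H-\nabla G)_i-\delta_0|<4\eta\delta_0\quad\text{for all } i. \tag{3}$$

*Proof.* Let $D=\sum_{\ell=1}^rD_\ell$, where
$$D_\ell(x)=\big\langle\nabla G(\Pi_{\ell-1}x),\ (\Pi_{\ell+1}-\Pi_\ell)x\big\rangle .$$
We first show that $G-D$ is flat. Let $x\in K\cap\Delta_{\ell-1}$. For $j\ge\ell$ we have $\Pi_{j-1}x=x$ and $(\Pi_{j+1}-\Pi_j)x=0$, so $\nabla D_j(x)=(\Pi_{j+1}-\Pi_j)\nabla G(x)$. These terms sum to $(I-\Pi_\ell)\nabla G(x)$. For $j<\ell$ we have $D_j=D_j\circ\Pi_\ell$, so $\nabla D_j(x)\in\Delta_\ell$. Therefore
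$$\nabla(G-D)(x)=\Pi_\ell\nabla G(x)-\sum_{j<\ell}\nabla D_j(x)\in\Delta_\ell .$$

Next we show that $D$ is small. Since the projections are self-adjoint,
$$D_\ell(x)=\sum_im_ix_i\,u_i(\Pi_{\ell-1}x),\qquad\text{where } u=(\Pi_{\ell+1}-\Pi_\ell)\nabla G .$$
Each $u_i$ is an average of the differences in Lemma 3, and obeys the same bounds. A coordinate $x_j$ affects one cell mean, with derivative at most $2m_j/(\theta_{\ell-1}W)$. With $B_\ell=8C_\ell\delta_\ell/\theta_{\ell-1}^2$, the product rule gives, on $K$,
$$|D_\ell|\le B_\ell W,\qquad|\partial_jD_\ell|\le B_\ell m_j,\qquad|\partial_j\partial_{j'}D_\ell|\le B_\ell\frac{m_jm_{j'}}W .$$
The requirement on $\delta_\ell$ announced in Section 3 is $B_\ell\le2^{-\ell}\eta\delta_0$. Then $D$ obeys these three bounds with $\eta\delta_0$ in place of $B_\ell$.

Let $s(x)=\langle\mathbf 1,x\rangle/W\in[0,1]$, and put
$$H=G-D+\delta_0W\big(1+s-\eta s^2\big).$$
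The last term has its gradient in $\Delta_0$, so $H$ is flat. Its second partial derivatives equal $-2\eta\delta_0m_jm_{j'}/W$, so those of $H$ are strictly negative. The bounds (3) follow from the bounds on $D$. □

The linear term in $H$ is the *curvaturing* operation of Balkanski & Singer (2018b). It will protect monotonicity and curvature from the other corrections.

### 4.3. Hiding

Flatness is a first-order property. We strengthen it to exact invariance with a slowly varying cutoff, in the manner of Vondrák (2013), and check that the cutoffs for different rounds are compatible.

**Lemma 5.** *There are $\omega>0$ and a smooth function $\hat H$ on $K$, with negative second partial derivatives and satisfying (3), such that for $1\le\ell\le r$ and $x\in K$,*
$$\|x-\Pi_{\ell-1}x\|_\infty\le\omega\quad\Longrightarrow\quad\hat H(x)=\hat H(\Pi_\ell x).$$

*Proof.* We modify $H$ for $\ell=1,\dots,r$ in this order, maintaining smoothness and the properties in Lemma 4. In this proof, constants may depend on the instance and on the current $H$.

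Let $L=H-H\circ\Pi_\ell$ and $t(x)=\|x-\Pi_{\ell-1}x\|$, in the norm of our inner product. By flatness, $L$ and $\nabla L$ vanish on $K\cap\Delta_{\ell-1}$. Thus $L=\mathcal O(t^2)$ and $\nabla L=\mathcal O(t)$ on $K$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$. For small $\gamma>0$, let $\varphi=\chi(\gamma\ln t)$, with $\varphi=1$ where $t=0$. This function is smooth. Its first derivatives are $\mathcal O(\gamma/t)$ and its second derivatives are $\mathcal O(\gamma/t^2)$. Put $H'=H-\varphi L$. Then
$$\partial_i\partial_jH'=(1-\varphi)\,\partial_i\partial_jH+\varphi\,\partial_i\partial_j(H\circ\Pi_\ell)+\mathcal O(\gamma).$$
The matrix $\Pi_\ell$ is non-negative with positive diagonal, so $H\circ\Pi_\ell$ has strictly negative second partial derivatives. By compactness, so does $H'$ for small $\gamma$. Since $\varphi=0$ for $t\ge e^{-1/\gamma}$, both $\varphi L$ and its gradient tend to zero uniformly as $\gamma\to0$. The strict inequalities (3) therefore persist. Where $t\le e^{-2/\gamma}$, we have $H'(x)=H(\Pi_\ell x)=H'(\Pi_\ell x)$, as required.

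*Flatness is preserved.* Let $x\in K\cap\Delta_{j-1}$. If $j\le\ell$, then $\nabla H'(x)=\nabla H(x)$. If $j>\ell$, then
$$\nabla H'(x)=(1-\varphi)\nabla H(x)+\varphi\,\Pi_\ell\nabla H(\Pi_\ell x)-L\,\nabla\varphi(x).$$
All three terms lie in $\Delta_j$, the last because $\nabla\varphi(x)$ is a multiple of $x-\Pi_{\ell-1}x$.

*Earlier invariances are preserved.* For $j<\ell$, we already have $H=H\circ\Pi_j$ on a set $\{x\in K:\|x-\Pi_{j-1}x\|\le\omega_j\}$. The projections $\Pi_j$ and $\Pi_\ell$ map this set into itself, and $\Pi_j\Pi_\ell=\Pi_j$. Hence $L=0$ and $H'=H$ there.

After $r$ steps, take $\omega$ small enough for all $r$ neighborhoods. □

### 4.4. The hard copies

**Lemma 6.** *Suppose that $k\ge\beta n$ and that $(f,k)$ has an accurate record of value $\alpha\,\texttt{OPT}$. There is $b>0$ such that, for every large $M$, some $\epsilon$-copy $(g,k')$ with $MW$ pieces and optimum $\texttt{OPT}_g$ has the following property. If the pieces are named uniformly at random, then any algorithm making at most $e^{bM}$ queries in $r+1$ rounds queries, with probability at least $1-e^{-bM}$, no feasible set of value above $(\alpha+\epsilon/10)\texttt{OPT}_g$.*

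*Proof.* Give element $i$ exactly $Mm_i$ pieces. Let $p(S)=2\eta\mathbf 1+(1-4\eta)z(S)$, let $p^*(S)$ be its restriction to $N^*$, and define
$$g(S)=\hat H(p^*(S)).$$
This function is non-negative by (3). It is submodular because the second partial derivatives of $\hat H$ are negative.

*The instance is a copy.* By (A1) and (1), $w(N)\le3W$. The shifts move each coordinate by at most $2\delta_0$, so $|G(x)-F(Ax)|\le6\delta_0W$ on $K$. The vectors $Ap^*(S)$ and $p(S)$ differ only outside $N^*$, which changes $F$ by at most $\delta_0W$. Together with (3) and (A1), this gives
$$|g(S)-F(p(S))|\le10\delta_0W\le10\eta V. \tag{4}$$
This is the first condition of Definition 1. The pieces of an optimal set number at most $k'$, so (F1) and (4) give
$$\texttt{OPT}_g\ge(1-2\eta)^2\texttt{OPT}-10\eta V\ge(1-24\eta/\beta)\texttt{OPT}. \tag{5}$$

Now suppose that $f$ is monotone, has curvature at most $\kappa$, and is $\mu$-homogeneous. Pieces of elements outside $N^*$ contribute nothing. For $j\in N^*$, each marginal contribution of a piece of $j$ is $(1-4\eta)/M$ times an average of values of $(\nabla\hat H)_j$. Let $h_j=\sum_aA_{aj}f_\emptyset(a)/m_j$. By (3),
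$$(1-\kappa)h_j+(1-4\eta)\delta_0\le(\nabla\hat H)_j\le h_j+(1+4\eta)\delta_0 .$$
So $g$ is monotone, with curvature at most $\max(\kappa,8\eta)$. By (A2) and (1), $\sum_aA_{aj}/m_j\le1+\eta$. Hence $k'$ times the largest marginal contribution is at most
$$(1+\eta/\beta)\big((1+\eta)(1+\mu)\texttt{OPT}+2\eta V\big)\le(1+\epsilon)(1+\mu)\texttt{OPT}_g .$$
This proves the second condition.

*Each round reveals one partition.* We may assume that $\omega\le\delta_{r+1}$. Fix the random bits of the algorithm. Let $\mathcal I_\ell$ specify which pieces belong to elements outside $N^*$ and, for every other piece, its cell in $P_\ell$. Then $\mathcal I_\ell$ determines $\mathcal I_{\ell-1}$, and it determines $\Pi_\ell p^*(S)$ for every $S$.

Consider an ideal run, cut off after $e^{bM}$ queries, in which a query $S$ in round $\ell\le r$ is answered by $\hat H(\Pi_\ell p^*(S))$. By induction, its queries in round $\ell\le r+1$ are determined by $\mathcal I_{\ell-1}$. Given $\mathcal I_{\ell-1}$, the pieces of $i\in N^*$ form a uniformly random subset of size $Mm_i$ of the pieces of $c^*$, where $c\in P_{\ell-1}$ contains $i$. By the inequality of Hoeffding (1963) for sampling without replacement, each query $S$ of round $\ell$ satisfies
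$$\|p^*(S)-\Pi_{\ell-1}p^*(S)\|_\infty\le\omega \tag{6}$$
except with probability $2ne^{-2\omega^2M}$. Take $b=\omega^2/2$. For large $M$, all queries satisfy (6) with probability at least $1-e^{-bM}$. On this event, Lemma 5 shows that the ideal answers are correct, so the real run coincides with the ideal one.

*Queried sets do not beat the record.* Let $S$ be feasible and satisfy (6). Rounding $\Pi_{\ell-1}p^*(S)$ down to $\Gamma_{r+1}$ gives a plan $y$ for round $r+1$. It is admissible, because
$$\|x(y)\|_1\le\sum_{i\in N^*}m_ip_i(S)+m(N\setminus N^*)\le2\eta W+\frac{k'}M+\delta_0W\le k+6\eta n .$$
On $N^*$, the vectors $x(y)$ and $p(S)$ differ by at most $2\delta_{r+1}$ in each coordinate. By (A1) and (1), their values under $F$ differ by at most $2\delta_0W$. With (4), we get
$$g(S)\le\alpha\,\texttt{OPT}+12\eta V\le(\alpha+24\eta/\beta)\texttt{OPT}.$$
The second claim of Lemma 2 gives $\alpha\le1.01$. By (5) and $\eta\le\epsilon\beta/1000$, the last bound is at most $(\alpha+\epsilon/10)\texttt{OPT}_g$. □

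## 5. Optimality

Lemmas 2 and 6 bound the algorithm from below and its competitors from above by the same quantity.

**Theorem 1.** *For all fixed $r\ge1$ and $\epsilon,\beta\in(0,1]$, Algorithm 1 is $r$-adaptive with selection, runs in polynomial time, and makes $\mathcal O(n)$ queries. Let $\rho$ be its ratio on an instance $(f,k)$ with $k\ge\beta n$. Then no $r$-adaptive algorithm with selection that makes $2^{o(n')}$ queries on ground sets of size $n'$ has ratio $\rho+\epsilon$ on all $\epsilon$-copies of $(f,k)$. This includes algorithms that depend on $f$.*

*Proof.* Among the finitely many accurate records that Algorithm 1 can produce, take one of least value $\alpha\,\texttt{OPT}$. By Lemma 2,
$$\rho\ge(1-\eta)(1-6\eta/\beta)\alpha\ge\alpha-\epsilon/10 .$$
For large $M$, a competitor makes at most $e^{bM}$ queries on the copies of Lemma 6. Averaged over namings, its ratio is at most $\alpha+\epsilon/10+e^{-bM}<\rho+\epsilon$. The same bound therefore holds for some naming. □

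### 5.1. Exactly $r$ rounds

For worst-case guarantees, the selection can be removed from our algorithm even if the competitor keeps it. The *direct sum* of instances on disjoint ground sets adds their functions and their budgets.

**Theorem 2.** *Let $\mathcal C$ be a class of instances with $k\ge\beta n$ that is closed under $\epsilon$-copies, rescaling and direct sums. Suppose that an $r$-adaptive algorithm with selection and $2^{o(n)}$ queries has ratio $\rho$ on $\mathcal C$. Then ratio $\rho-\epsilon$ is achieved on $\mathcal C$ by a polynomial-time $r$-adaptive algorithm whose only queries are the $\mathcal O(n)$ queries of the first $r$ rounds of Algorithm 1.*

*Proof.* Assume that $\rho>\epsilon$, and let $\rho'=\rho-\epsilon/2$. The *signature* of a run consists of:

- its tree of cells, each named by its sequence of types;
- the rounded mean that each plan assigns to each earlier cell, whether or not elements were dropped from that cell;
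- the set $Y$ of admissible plans.

The number of possible signatures depends only on $r,\epsilon,\beta$. Fix one. For each instance in $\mathcal C$ and each accurate run with this signature, rescale $f$ as in Definition 2 and form the vector
$$\big(F(x(y))-\rho'\,\texttt{OPT}\big)_{y\in Y}.$$
We claim that no convex combination of these vectors is negative in every coordinate.

Otherwise, some combination with positive integer coefficients is negative in every coordinate. Take the direct sum of the rescaled instances with these multiplicities. Merge cells of the same name and concatenate the vectors $x(y)$. The mean over a merged cell is an average of the means in the summands, each of which is within $\delta_\ell$ of their common rounded value. We thus obtain a record of the sum.

This record is accurate. The quantities $n$, $V$, $W$, $m(c)$, $m(Z_c)$ and $w(Z_c)$ add over the summands, and the conditions on individual elements are unaffected. Every plan that is admissible for the sum is admissible for some summand, and so lies in $Y$. The optimum of the sum is at least the sum of the optima. Hence the value of the record is less than $\rho'$ times the optimum. Lemma 6 now gives instances in $\mathcal C$ on which the competitor has ratio at most $\rho'+\epsilon/10+o(1)<\rho$, a contradiction.

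By the separating hyperplane theorem, there is a distribution $\lambda$ on $Y$ with $\mathbb E_{y\sim\lambda}F(x(y))\ge\rho'\,\texttt{OPT}$ for all these runs. The new algorithm stores one such distribution for each signature. After $r$ rounds, it draws $y\sim\lambda$ and returns $S_y$ without querying it. By Lemma 2, its ratio is at least $(1-\eta)(1-6\eta/\beta)\rho'>\rho-\epsilon$. The slack allows the stored probabilities to be taken rational. □

The table of distributions depends on the class and has constant size. We prove that it exists but do not compute it. Algorithm 1 needs no such table.

### 5.2. Curvature and homogeneity

**Corollary 1.** *Fix $r\ge1$ and $\epsilon,\beta,\kappa\in(0,1]$. For each problem below, $r$ rounds of adaptive sampling with $\mathcal O(n)$ queries come within $\epsilon$ of the ratio of every $r$-adaptive algorithm with $2^{o(n)}$ queries, with or without selection:*

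1. *unconstrained maximization of a non-negative submodular function;*
2. *maximization of a non-negative submodular function with $k\ge\beta n$;*
3. *maximization of a monotone submodular function of curvature at most $\kappa$ with $k\ge\beta n$, where $\kappa=1$ allows all monotone submodular functions.*

*Proof.* Each class is closed under rescaling, direct sums, and $\epsilon'$-copies for $\epsilon'=\min(\epsilon/2,\kappa)$. Apply Theorem 2 with $\epsilon'$ to a competitor whose ratio is within $\epsilon/2$ of the supremum. □

**Corollary 2.** *Fix also $\mu>0$, and consider monotone, $\mu$-homogeneous functions of curvature at most $\kappa$, with $k\ge\beta n$. For a small enough accuracy parameter, Algorithm 1 comes within $\epsilon$ of the ratio of every $r$-adaptive algorithm with selection and $2^{o(n)}$ queries.*

*Proof.* Choose $\epsilon'\le\kappa$ so that $\lambda=\epsilon'(1+\mu)/\mu\le\epsilon/2$. Let $g$ be an $\epsilon'$-copy of a member of the class, and apply curvaturing:
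$$\tilde g(S)=g(S)+\lambda\,\texttt{OPT}_g\,|S|/k' .$$
This function has optimum $(1+\lambda)\texttt{OPT}_g$, has curvature at most $\kappa$, and is $\mu$-homogeneous. Running a competitor of ratio $\rho$ on $\tilde g$ gives ratio at least $\rho-\lambda$ on $g$, with the same queries. For the copies in Lemma 6, $\texttt{OPT}_g$ does not depend on the naming, so it can be built into the competitor. The proof of Theorem 1 now shows that Algorithm 1, run with $\epsilon'$, has ratio at least $\rho-\lambda-\epsilon'\ge\rho-\epsilon$. □

**Homogeneity does not give ratios close to 1.** Theorem 3 of Balkanski & Singer (2018b) asserts a ratio tending to 1 as $\mu\to0$, for every $\kappa<1$. This cannot hold as stated. The standard type of hard instance for bounded curvature (Nemhauser & Wolsey, 1978; Sviridenko et al., 2015) is already homogeneous, as we now check.

Fix a small $\gamma>0$, and let $O$ be a random set of size $k=\lfloor\gamma n/(2+2\ln(1/\gamma))\rfloor$. With $a=|S\setminus O|/k$ and $o=|S\cap O|/k$, define
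$$h=1-e^{-a-\min(o,\gamma)}\big(1-\max(o-\gamma,0)\big),\qquad f(S)=\kappa\min(h,1-\gamma)+(1-\kappa)\frac{|S|}k .$$
Both partial derivatives of $h$ lie in $[0,1]$ and are non-increasing in both variables. So $f$ is submodular, with marginal contributions in $[(1-\kappa)/k,1/k]$. As $f(O)\ge1-\gamma$, it is $\mu$-homogeneous with $1+\mu=1/(1-\gamma)$.

A fixed set of size at least $k(1+\ln(1/\gamma))$ has $h\ge1-\gamma$. A smaller fixed set has $o\le\gamma$ except with probability $e^{-\Omega(n)}$. In both cases,
$$f(S)=\kappa\min(1-e^{-|S|/k},1-\gamma)+(1-\kappa)|S|/k,$$
which does not depend on $O$. By a union bound, any algorithm with $2^{o(n)}$ queries has ratio at most $(1+\mu)(1-\kappa/e)+o(1)$, regardless of its number of rounds.

## 6. Related Work

**Logarithmic adaptivity.** Balkanski et al. (2019) and Ene & Nguyen (2019) obtained $1-1/e-\epsilon$ in $\mathcal O(\log n)$ rounds, and Chen et al. (2021) gave a practical algorithm that does so with linearly many queries in expectation. Lower bounds in which each round reveals one layer of a hidden partition originate with Balkanski & Singer (2018a). Li et al. (2020) combined layers with symmetry arguments. The counting argument in Lemma 6 follows this approach. The difference is that our layers are extracted from an arbitrary function by the algorithm itself.

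**Constantly many rounds.** For unconstrained maximization, Feige et al. (2011) obtained $1/4$ without queries and essentially $1/3$ non-adaptively. Chen et al. (2019) and Ene et al. (2018) obtained $1/2-\epsilon$ in $\tilde{\mathcal O}(1/\epsilon)$ rounds. A recent preprint (arXiv:2612.46924) shows that the worst-case round complexity of this ratio is $\Theta(\log(1/\epsilon))$, and another (arXiv:2612.43047) studies non-adaptive algorithms. Chekuri et al. (2026) and Adamczyk et al. (2026) study fixed lists of candidates, which amount to selection with no preceding round. To our knowledge, no algorithm was previously known to be optimal for every fixed $r$ in any setting of Corollary 1.

**Generic optimality.** Splitting elements into pieces, and smoothing a function near its symmetric points, are due to Vondrák (2013), whose method starts from an instance with an exact group of symmetries. Lemmas 3 and 4 replace this hypothesis by approximate agreement of finitely many measurements. A recent preprint (arXiv:2612.50790) uses duality to match a bound of this type with an algorithm for continuous DR-submodular maximization, where rounds are not limited. Our results are similar in spirit to the canonical testers of Goldreich & Trevisan (2003) and to the theorem of Raghavendra (2008), which identify a best algorithm without evaluating it. The splitting of cells is a form of color refinement (Weisfeiler & Leman, 1968).

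**Curvature.** Curvature was introduced by Conforti & Cornuéjols (1984). Sviridenko et al. (2015) showed that $1-\kappa/e$ is the optimal ratio with unlimited adaptivity. The operation that Balkanski & Singer (2018b) call curvaturing appears earlier in Iyer et al. (2013).
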